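\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\NP}{\mathsf{NP}/\mathsf{poly}}
\newcommand{\FP}{\mathsf{FP}/\mathsf{poly}}
\newcommand{\FPar}{\mathsf{FP}^{\mathsf{NP}}_{\parallel}/\mathsf{poly}}
\newcommand{\Sig}[1]{\Sigma^p_{#1}/\mathsf{poly}}
\newcommand{\Pii}[1]{\Pi^p_{#1}/\mathsf{poly}}
\newcommand{\Beh}{\mathsf{Beh}}
\newcommand{\Sem}{\mathsf{Sem}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\down}{{\downarrow}}
\newcommand{\lin}{\mathtt{in}}
\newcommand{\lout}{\mathtt{out}}
\newcommand{\lund}{\mathtt{undec}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{What Incomplete Argumentation Frameworks\\ of Polynomial Size Can Express}
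\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incomplete argumentation frameworks (IAFs) are the basic model of qualitative uncertainty in abstract argumentation. We determine what they can express in polynomial size when auxiliary arguments are allowed and then projected away. For each of eight semantics (stable, complete, grounded, preferred, semi-stable, stage, ideal and eager) we characterise exactly, by non-uniform complexity classes, the maps from uncertain facts to sets of outcomes that such frameworks realise. Stage and semi-stable semantics realise the same maps, and ideal semantics realises the single-valued ones among them. Unless the polynomial hierarchy collapses, no other two of the eight coincide. We also answer a question of Yuste-Ginel and Herzig. Under each of the eight semantics, every rich IAF, and every constrained IAF given with one of its completions, can be rewritten in polynomial time into an IAF in which only unattacked arguments are uncertain. Under naive semantics, some constrained IAFs have no rewriting of any size.
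\end{abstract}

\section{Introduction}

Dung's \emph{argumentation frameworks} (AFs) \cite{dung} describe a debate as a directed graph. An agent who reasons about her opponent seldom knows which graph he has in mind. \emph{Incomplete AFs} (IAFs) \cite{baumeister} let her mark arguments and attacks as uncertain, and each way of resolving the uncertainty gives a \emph{completion}. These choices are independent of each other, so richer formalisms have been proposed: rich IAFs \cite{rich}, constrained IAFs \cite{yh,mailly} and IAFs with dependencies \cite{fazzinga}. Yuste-Ginel and Herzig \cite{yh} showed how to encode reasoning in these formalisms, under nine semantics, in the dynamic logic of propositional assignments (DL-PA). They also arranged the formalisms in a hierarchy according to the sets of completions they can describe.

A logical encoding bounds the power of a formalism from above. It leaves open which situations the formalism can actually represent. Moreover, the hierarchy of \cite{yh} forbids auxiliary arguments. Once these are allowed, Alfano et al.\ \cite{alfano} can rewrite any IAF into one where only unattacked arguments are uncertain. Yuste-Ginel and Herzig close their paper by asking whether such a rewriting exists for rich or constrained IAFs. Behind this lies a general question: \emph{which dependencies between uncertain facts and acceptable positions can an IAF of reasonable size express?}

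Two existing lines of work come close to it. Giacomin, Linsbichler and Woltran \cite{glw} characterised the input/output functions of AFs, but with no bound on size. The complexity of acceptance is also well understood \cite{dd}. However, a hardness reduction has to control only the status of one argument, whereas a representation has to control every extension of every completion. The difference matters most for preferred and stage semantics. Under the former, an argument that has been accepted cannot be withdrawn in a larger extension. Under the latter, an extension may disregard even an unattacked argument.

This paper has three aims:
(1)~to characterise exactly what IAFs of polynomial size express, up to projection, under eight of the nine semantics of \cite{yh} (Theorem~\ref{thm:main});
(2)~to answer the rewriting question, positively for these eight semantics, provided a constrained IAF comes with one of its completions, and negatively for constrained IAFs under the ninth, naive semantics (Theorem~\ref{thm:rew}, Corollary~\ref{cor:rew} and Proposition~\ref{prop:limits});
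and (3)~to derive the full expressivity map of the eight semantics, assuming that the polynomial hierarchy does not collapse (Theorem~\ref{thm:map}).
The resulting picture is that, up to projection and polynomial size, expressive power depends on the semantics, while the formalisms for uncertainty are interchangeable.

Section~\ref{sec:back} gives the background. Section~\ref{sec:beh} contains the characterisation, Section~\ref{sec:rew} the rewritings and Section~\ref{sec:map} the comparison of semantics. Section~\ref{sec:disc} discusses related work and open questions. Proofs are in the Appendix.

\section{Background}\label{sec:back}

All frameworks are finite. Since we measure size, we assume an unlimited supply of arguments.

\subsection{Argumentation Frameworks and their Semantics}

An \textbf{AF} is a directed graph $F=(A,R)$ of arguments and attacks. The \textbf{range} $E^\oplus$ of $E\subseteq A$ consists of $E$ and the arguments it attacks. The set $E$ is \textbf{conflict-free} if it attacks none of its members, and it \textbf{defends} $a$ if it attacks all attackers of $a$. A conflict-free set is \textbf{admissible} if it defends its members. Minimality and maximality refer to inclusion. The extensions we consider are:
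\begin{itemize}
\item \textbf{stable} ($st$): the conflict-free sets with range $A$;
\item \textbf{complete} ($co$): the admissible sets containing all arguments they defend;
\item \textbf{grounded} ($gr$) and \textbf{preferred} ($pr$): the least and the maximal complete extensions;
\item \textbf{semi-stable} ($se$): the complete extensions with maximal range;
\item \textbf{naive} ($na$) and \textbf{stage} ($stg$): the conflict-free sets that are maximal, and those that have maximal range;
\item \textbf{ideal} ($id$) and \textbf{eager} ($ea$): the greatest admissible set contained in all preferred, respectively all semi-stable, extensions.
\end{itemize}
We write $\sigma(F)$ for the set of $\sigma$-extensions, $\sigma(F)|_B$ for $\{E\cap B\mid E\in\sigma(F)\}$, and
$$\Sem=\{st,co,gr,pr,se,stg,id,ea\}.$$

A \textbf{complete labelling} assigns $\lin$, $\lout$ or $\lund$ to each argument, so that an argument is $\lin$ iff all its attackers are $\lout$, and $\lout$ iff some attacker is $\lin$. An argument is \textbf{decided} if it is not $\lund$. We write $L\sqsubseteq L'$ if every argument decided in $L$ has the same label in $L'$.

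We use the following standard facts \cite{bcg}. Taking the $\lin$ arguments is an order isomorphism from complete labellings to complete extensions, and the decided arguments form the range. The preferred extensions are the maximal admissible sets, and the semi-stable ones are the admissible sets with maximal range. The ideal and eager extensions are complete.

\subsection{Formalisms for Qualitative Uncertainty}

In an \textbf{IAF}, each argument and each attack is either fixed or uncertain. A \textbf{completion} keeps all fixed and some uncertain arguments, and among these it keeps all fixed and some uncertain attacks. A \textbf{rich IAF} (rIAF) has in addition a symmetric irreflexive relation $R^\leftrightarrow$, disjoint from the other attacks. If two arguments of a completion are related by $R^\leftrightarrow$, the completion has an attack between them in at least one direction.

A \textbf{constrained IAF} (cIAF) is a pair $(A,\varphi)$, where $\varphi$ is a Boolean formula over variables $\mathtt{aw}_a$ and $\mathtt{r}_{a,b}$ with $a,b\in A$. A valuation $v$ describes the AF $(A_v,R_v)$ whose arguments are those with $\mathtt{aw}_a$ true and whose attacks are the pairs of them with $\mathtt{r}_{a,b}$ true. The completions are the AFs described by the models of $\varphi$.

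An IAF is \textbf{fact-uncertain} (a \textbf{farg-IAF}) \cite{alfano} if its only uncertain elements are unattacked arguments, which we call \textbf{facts}. If $G$ has facts $u_1,\dots,u_n$ and $y\in\{0,1\}^n$, then $G_y$ is the completion containing $u_i$ iff $y_i=1$.

\subsection{Circuits and Complexity Classes}

The size of a Boolean circuit counts its inputs, gates and wires. A predicate $P$ on bit strings is in $\NP$, $\Sig2$ or $\Pii2$ if there are circuits $\psi$ of polynomial size, one per input length, such that $P(y)$ is equivalent, respectively, to
$$\exists w\,\psi(y,w),\qquad \exists w\forall z\,\psi(y,w,z),\qquad \forall w\exists z\,\psi(y,w,z).$$
Higher levels are defined likewise. A function is in $\FP$ if it has circuits of polynomial size. It is in $\FPar$ if it can be written as
\begin{equation}\label{eq:par}
s(y)=h_0(y,Q_1(y),\dots,Q_k(y)),\qquad Q_i(y)\iff\exists z\,\chi_i(y,z),
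\end{equation}
with circuits $h_0,\chi_1,\dots,\chi_k$ of polynomial total size. If $\Pi^p_i\subseteq\Sig{i}$ for some $i\geq1$, then the polynomial hierarchy collapses \cite{yap}. We also need a well-known consequence of the Valiant--Vazirani theorem \cite{vv}.

\begin{lemma}\label{lem:iso}
For every circuit $\chi(y,z)$ there are circuits $\chi^1,\dots,\chi^r$, of total size polynomial in that of $\chi$, such that each $\chi^j$ implies $\chi$ and, whenever $\chi(y,\cdot)$ is satisfiable, some $\chi^j(y,\cdot)$ has exactly one solution.
\end{lemma}

\section{Behaviours of Incomplete AFs}\label{sec:beh}

\subsection{Behaviours and their Realisation}

A \textbf{behaviour} $S$ assigns to each $y\in\{0,1\}^n$, for every $n$, a set $S(y)\subseteq\{0,1\}^m$, where $m=m(n)\geq1$ is polynomially bounded. Intuitively, $y$ says which facts the opponent knows, and $S(y)$ lists the positions he may then take on $m$ issues. We order bit strings componentwise and put
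$$\down S(y)=\{d\mid d\leq e\text{ for some }e\in S(y)\}.$$
The behaviour is \textbf{total} if no $S(y)$ is empty, and \textbf{single-valued} if each $S(y)$ is a singleton. A \textbf{selector} is a function $s$ with $s(y)\in S(y)$ for all $y$. We say that $S$ belongs to a class of predicates if the predicate $e\in S(y)$ does.

To treat all formalisms at once, define a \textbf{generator} over a finite set $A$ to be a circuit that maps each $y\in\{0,1\}^n$ to an AF $F_y$ with arguments in $A$, by computing the values of $\mathtt{aw}_a$ and $\mathtt{r}_{a,b}$. Every IAF gives a generator, with one input bit for each uncertain element.

Fix distinct \textbf{output arguments} $O=\{o_1,\dots,o_m\}\subseteq A$ and identify subsets of $O$ with bit strings. A sequence of generators, one for each $n$, \textbf{$\sigma$-realises} $S$ if $\sigma(F_y)|_O=S(y)$ for all $y$. The same definition applies to farg-IAFs with $n$ facts, using the completions $G_y$ and taking fixed arguments as outputs. We write $\Beh(\sigma)$ for the class of behaviours that are $\sigma$-realised by farg-IAFs of size polynomial in $n$.

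\subsection{Useful Gadgets}

We build farg-IAFs as sequences of modules, starting with the facts, and no module attacks an earlier one. A complete labelling can then be chosen module by module. An absent fact is treated as $\lout$.

\paragraph{Gates.}
A \textbf{gate} is a new argument attacked by some earlier arguments. It computes their NOR. We obtain the other connectives as $\neg a=\mathrm{NOR}(a)$, $\bigvee_i a_i=\neg\mathrm{NOR}(a_1,\dots,a_k)$ and $\bigwedge_i a_i=\mathrm{NOR}(\neg a_1,\dots,\neg a_k)$. Thus any circuit can be copied into a framework. Three properties follow directly from the definition of complete labellings.
\begin{itemize}
\item[(G1)] On decided inputs, a circuit takes its Boolean value, with $\lin=1$ and $\lout=0$.
\item[(G2)] The label of a gate is a $\sqsubseteq$-monotone function of the labels of its attackers.
\item[(G3)] A conjunction is $\lin$ iff all its inputs are $\lin$. A disjunction is $\lin$ iff some input is $\lin$.
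\end{itemize}

\paragraph{Guesses and test blocks.}
To \textbf{guess} a vector $x$, we add for each bit two mutually attacking \textbf{literals} $x_i$ and $\bar x_i$. A \textbf{test block} with nonempty guess $x$ and test $T$ is a module consisting of these literals, a \textbf{guard} that attacks itself and all the literals, and gates computing
$$\ok=T\land\bigwedge_i(x_i\lor\bar x_i).$$
The gate $\ok$ attacks the guard. The circuit $T$ may read $x$ and earlier arguments. Given labels for the earlier arguments, a \textbf{solution} is a value of $x$ that makes $T$ evaluate to $\lin$.

\begin{lemma}\label{lem:block}
Given labels for the earlier arguments, a test block can be labelled in exactly the following ways. In the \textbf{off} labelling, the guard and the literals are $\lund$ and $\ok$ is not $\lin$. For each solution there is one \textbf{on} labelling, in which the guard is $\lout$, $\ok$ is $\lin$, and the literals follow the solution.
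\end{lemma}

\paragraph{Flags.}
A \textbf{flag} is an argument that attacks itself and nothing else. A \textbf{flagged framework} consists of facts, guesses (without guards), gates and flags. For an input $y$ and a value $\alpha$ of all the guesses, let $E_{y,\alpha}$ contain the present facts, the true literals and the gates with value $1$. A flag is \textbf{raised} if $E_{y,\alpha}$ attacks it. We call $\alpha$ \textbf{optimal} for $y$ if its set of raised flags is maximal.

\begin{lemma}\label{lem:flag}
Let $G$ be a flagged framework. The stable extensions of $G_y$ are the sets $E_{y,\alpha}$ that raise all flags. Its semi-stable extensions are the sets $E_{y,\alpha}$ with $\alpha$ optimal. If no gate attacks a flag, its stage extensions are the same as its semi-stable ones.
\end{lemma}

\paragraph{Queries under stage semantics.}
The condition on gates in Lemma~\ref{lem:flag} is needed.

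\begin{example}\label{ex:ignore}
Let a fact $u$ attack a gate $b$, and let $b$ attack a flag $c$. When $u$ is present, $\{b\}$ is still a stage extension, because its range $\{b,c\}$ is incomparable with the range $\{u,b\}$ of $\{u\}$. This extension behaves as if $u$ were absent.
\end{example}

We therefore let only facts and literals attack flags. A flag is then a clause, and facts occur in clauses only positively. This seems to restrict us to questions that are monotone in $y$. We remove the restriction by asking each question once for every possible Hamming weight $\wt(y)$, since $y'\leq y$ and $\wt(y')=\wt(y)$ imply $y'=y$. The gates, which no flag depends on, can count the facts and read the right copy.

Given circuits $\chi_i(y,x,z_i)$, call a tuple $z=(z_i)_i$ \textbf{honest} for $(y,x)$ if $\chi_i(y,x,z_i)=1$ for every $i$ such that $\chi_i(y,x,\cdot)$ is satisfiable. Evaluating the $\chi_i$ at an honest tuple answers all these satisfiability queries.

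\begin{lemma}\label{lem:oracle}
From circuits $\chi_i(y,x,z_i)$ and $h(y,x,z)$ one can compute in polynomial time a farg-IAF $G$ with outputs $O$ such that, for all $y$ and $\sigma\in\{se,stg\}$:
\begin{itemize}
\item[(i)] every element of $\sigma(G_y)|_O$ equals $h(y,x,z)$ for some $x$ and some $z$ honest for $(y,x)$;
\item[(ii)] for every $x$ there is a $z$ honest for $(y,x)$ with $h(y,x,z)\in\sigma(G_y)|_O$.
\end{itemize}
\end{lemma}

\subsection{Characterising the Eight Semantics}

Table~\ref{tab:main} lists the conditions. Most combine a bound on recognising outcomes with a second requirement that is specific to the semantics.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\sigma$ & Condition on $S$\\
\midrule
$st$ & $S\in\NP$\\
$co$ & $S\in\NP$, and a selector in $\FP$ returns the least element of $S(y)$\\
$gr$ & $S$ is single-valued and its selector is in $\FP$\\
$pr$ & $S$ is total, $S\in\Sig2$ and $\down S\in\NP$\\
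$se$, $stg$ & $S\in\Sig2$, and $S$ has a selector in $\FPar$\\
$id$ & $S$ is single-valued and its selector is in $\FPar$\\
$ea$ & $S$ is single-valued and $\down S\in\Pii2$\\
\bottomrule
\end{tabular}
\caption{The behaviours realisable in polynomial size.}\label{tab:main}
\end{table}

The second requirement is what allows a framework to dispose of wrong guesses. Suppose that it guesses an outcome $e$ with a purported $\Sigma^p_2$ certificate, and that the certificate is then refuted. The corresponding extension need not disappear, so it must show some other, correct outcome. Under semi-stable and stage semantics we replace $e$ by the value of the selector. Under preferred semantics accepted outputs cannot be withdrawn. There we let $e$ grow inside $\down S(y)$ until it is maximal, at which point it lies in $S(y)$.

\begin{theorem}\label{thm:main}
Let $\sigma\in\Sem$ and let $S$ be a behaviour. The following are equivalent:
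\begin{itemize}
\item[(a)] $S$ is $\sigma$-realised by farg-IAFs of polynomial size;
\item[(b)] $S$ is $\sigma$-realised by generators of polynomial size;
\item[(c)] $S$ satisfies the condition for $\sigma$ in Table~\ref{tab:main}.
\end{itemize}
\end{theorem}

\begin{remark}
The only non-uniform step in the proof is Lemma~\ref{lem:iso}, which the equivalence needs only for $se$, $stg$ and $id$. For the other five semantics, the theorem also holds with frameworks and circuits that are computable in polynomial time from $1^n$, and with the ordinary uniform classes.
\end{remark}

\begin{example}
Let $y$ encode an AF, and let $S(y)$ consist of its conflict-free sets of maximum cardinality. Then $S$ is in $\mathsf{coNP}$, and a selector in $\FPar$ is obtained as in the proof of Theorem~\ref{thm:main}. Hence $S\in\Beh(stg)$. Now add to an AF $k\geq1$ new arguments that are in conflict with all the old ones but not with each other. A new argument lies in a largest conflict-free set iff the old AF has no conflict-free set of size above $k$. So $\down S$ is $\mathsf{coNP}$-hard, and $S\notin\Beh(pr)$ unless the polynomial hierarchy collapses.
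\end{example}

\section{Rewriting Qualitative Uncertainty}\label{sec:rew}

Let $\C$ be a set of AFs with arguments in $A$. An IAF $G$ is a \textbf{$\sigma$-rewriting} of $\C$ if
$$\{\sigma(H)|_A\mid H\text{ is a completion of }G\}=\{\sigma(F)\mid F\in\C\}.$$
A rewriting of an rIAF or cIAF is a rewriting of its set of completions. It preserves possible and necessary acceptance, both credulous and sceptical, of every argument in $A$. Every IAF has a completion, so $\C$ must be nonempty.

\begin{example}
In \cite{yh}, cIAFs are separated from rIAFs by the cIAF whose two completions are $a\to b$ and $b\to a$. The farg-IAF $u\to a\to b$, with the single fact $u$, is a $\sigma$-rewriting of it for every $\sigma\in\Sem$. The projected extension is $\{a\}$ when $u$ is absent and $\{b\}$ when $u$ is present.
\end{example}

\subsection{Rewriting Generators}

Theorem~\ref{thm:main} already yields rewritings of polynomial size. They can also be found efficiently, and one framework serves for all the admissibility-based semantics.

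\begin{theorem}\label{thm:rew}
From a generator $y\mapsto F_y$ over $A$ one can compute in polynomial time farg-IAFs $G$ and $G'$, with one fact per input bit, such that for all $y$:
\begin{itemize}
\item[(i)] for every $\sigma\in\Sem\setminus\{stg\}$, the map $E\mapsto E\cap A$ is a bijection from $\sigma(G_y)$ to $\sigma(F_y)$;
\item[(ii)] $stg(G'_y)|_A=stg(F_y)$.
\end{itemize}
\end{theorem}

Part (i) uses relay arguments for attacks, in the spirit of \cite{alfano}. Part (ii) rests on Lemma~\ref{lem:oracle}, since circuits that drive relays suffer from the problem in Example~\ref{ex:ignore}.

\subsection{Rich, Constrained and Control AFs}

Control AFs \cite{caf} extend rIAFs with control arguments and attacks involving them. A \textbf{configuration} selects the control arguments that are added to every completion. Control constrained IAFs \cite{yh} do the same with an underlying cIAF.

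\begin{corollary}\label{cor:rew}
Let $\sigma\in\Sem$. Each of the following can be computed in polynomial time:
\begin{enumerate}
\item from an rIAF, a farg-IAF that is a $\sigma$-rewriting of it, and an IAF that is an $na$-rewriting of it;
\item from a cIAF and one of its completions, a farg-IAF that is a $\sigma$-rewriting of it;
\item from a control constrained IAF and one completion of its underlying cIAF, a control AF that is a $\sigma$-rewriting of it under each configuration, with control arguments in one-to-one correspondence.
\end{enumerate}
\end{corollary}

Item 2 applies equally to IAFs with dependencies and to the cIAFs of \cite{mailly}, whose completions are also recognisable in polynomial time. Item 3 preserves the four controllability problems of \cite{yh}.

We can say exactly how far the method reaches. For each $n$, let $\C_n$ be a nonempty set of AFs with arguments in $A_n=\{a_1,\dots,a_n\}$. Call a sequence of rewritings by farg-IAFs \textbf{transparent} if there are circuits $\pi_n$ of polynomial size that map the completions onto $\C_n$ and satisfy $\sigma(H)|_{A_n}=\sigma(\pi_n(H))$ for each completion $H$.

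\begin{corollary}\label{cor:np}
For $\sigma\in\Sem$, the sets $\C_n$ have transparent $\sigma$-rewritings of polynomial size iff membership in $\C_n$ is in $\NP$.
\end{corollary}

\subsection{Limits of Rewriting}

Naive semantics is a real exception. The given completion cannot in general be dispensed with, and Boolean constraints cannot be replaced by DL-PA constraints. For the last point we use only that DL-PA expresses quantification over a set $P$ of variables, by $[\mathsf{vary}(P)]$ and $\langle\mathsf{vary}(P)\rangle$ \cite{yh}.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item The cIAF with completions $(\{a\},\emptyset)$ and $(\{b\},\emptyset)$ has no $na$-rewriting.
\item If a polynomial-time algorithm computes a $gr$-rewriting of every cIAF that has a completion, then $\mathsf P=\mathsf{NP}$.
\item Let $\sigma\in\Sem$. If all cIAFs with a satisfiable DL-PA formula as constraint have $\sigma$-rewritings of polynomial size, then the polynomial hierarchy collapses.
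\end{enumerate}
\end{proposition}

\section{Comparison of the Semantics}\label{sec:map}

The hierarchy of formalisms in \cite{yh} thus collapses under rewriting, for each $\sigma\in\Sem$. In its place we obtain a hierarchy of semantics.

\begin{theorem}\label{thm:map}
We have $\Beh(se)=\Beh(stg)$, and $\Beh(id)$ consists of the single-valued members of this class. All inclusions in Figure~\ref{fig:map} hold. Unless the polynomial hierarchy collapses, the only inclusions among the eight classes are those that follow from the figure.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,semithick]
\node (gr) at (0,0) {$gr$};
\node (co) at (1.8,0.7) {$co$};
\node (id) at (1.8,-0.7) {$id$};
\node (st) at (3.8,1.4) {$st$};
\node (pr) at (3.8,0.5) {$pr$};
\node (ea) at (3.8,-1.4) {$ea$};
\node (se) at (6.2,0) {$se,\ stg$};
\draw[->] (gr)--(co); \draw[->] (gr)--(id);
\draw[->] (co)--(st); \draw[->] (co)--(pr);
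\draw[->] (pr)--(se); \draw[->] (id)--(se); \draw[->] (id)--(ea);
\end{tikzpicture}
\caption{Expressivity in polynomial size. An arrow from $\sigma$ to $\tau$ stands for $\Beh(\sigma)\subseteq\Beh(\tau)$.}\label{fig:map}
\end{figure}

Under the same assumption, eager semantics can express something that semi-stable semantics cannot, although it is defined from the latter. Likewise, ideal semantics can express something that preferred semantics cannot.

\section{Discussion, Related Work and Future Directions}\label{sec:disc}

\paragraph{Realisability without size bounds.}
The closest predecessor of Theorem~\ref{thm:main} is \cite{glw}, which builds on the input/output view of AFs in \cite{io}. It studies essentially our notion of behaviour for frameworks of unrestricted size. Without a size bound, only conditions such as totality, single-valuedness or the existence of a least outcome remain from Table~\ref{tab:main}. These do not distinguish preferred from semi-stable semantics, or grounded from ideal and eager semantics. Signatures \cite{sig} describe the sets of extensions of single AFs when nothing is projected away. Comparisons by sets of completions \cite{rich,yh,py} also keep every argument visible, and they remain the appropriate tool when the graphs themselves matter.

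\paragraph{Capture theorems.}
Characterising a formalism by the complexity class it captures is an established method in logic programming \cite{egm,mr}, and non-uniform classes are standard in the study of succinctness \cite{cdls}. Our stable and grounded cases are straightforward analogues of such results. To our knowledge, the characterisations for preferred, semi-stable, stage, ideal and eager semantics are new.

\paragraph{Origin of the techniques.}
The reading of attacks as NOR is well known \cite{gabbay}. Test blocks adapt the standard reduction of \cite{dt}, and flags come from the hardness proofs of \cite{dw10}. The link between ideal semantics and unique satisfiability, and the upper bound for that semantics, are due to Dunne \cite{dunne}. The complexity of eager acceptance is due to \cite{ddw}. The selection of maximal solutions with parallel queries was studied in \cite{ct}. Splitting by Hamming weight is inspired by Berkowitz's treatment of slice functions \cite{berk}.

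\paragraph{Translations between semantics.}
Dvo\v r\'ak and Woltran \cite{dw11} study translations between semantics on AFs without uncertainty. Among other results, they translate preferred and stage semantics exactly into semi-stable semantics. Their faithful translations must preserve the number of extensions. Our simulation of semi-stable by stage semantics preserves only the set of projections, so it is not faithful in their sense.

\paragraph{Open questions.}
Our stage rewriting is a separate framework and may repeat a projected extension many times. We do not know whether one rewriting of polynomial size can serve all eight semantics, or whether the repetitions can be avoided for cIAFs. We have not characterised $\Beh(na)$. Finally, we do not know whether the ideal case of Theorem~\ref{thm:main} holds uniformly.

\section*{Appendix}

We pad guesses with a dummy bit where necessary, so that none is empty.

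\medskip\noindent[\textbf{Lemma \ref{lem:iso}}]
\begin{proof}
Let $y$ have $n$ bits and $z$ have $p$ bits. By \cite{vv}, there is a distribution on systems of $O(p)$ affine equations over $\mathrm{GF}(2)$ such that, for each nonempty $Z\subseteq\{0,1\}^p$, exactly one member of $Z$ solves the system with probability $\Omega(1/p)$. Take $r=O(p(n+1))$ independent systems, and let $\chi^j$ be the conjunction of $\chi$ with the $j$-th one. For each $y$ the probability of failure is below $2^{-n}$. Hence some choice works for all $y$.
\end{proof}

\noindent[\textbf{Lemma \ref{lem:block}}]
\begin{proof}
The guard attacks itself, so it is never $\lin$. Suppose it is $\lund$. Then no literal is $\lin$, and consequently no literal is $\lout$. By (G3), $x_1\lor\bar x_1$ is not $\lin$, and neither is $\ok$. These labels satisfy all conditions and give the off labelling.

Suppose the guard is $\lout$. Then $\ok$ is $\lin$. By (G3), $T$ is $\lin$ and each pair has an $\lin$ literal, whose partner is $\lout$. So the literals follow a solution. Conversely, every solution gives a labelling of this kind.
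\end{proof}

\noindent[\textbf{Lemma \ref{lem:flag}}]
\begin{proof}
Each $E_{y,\alpha}$ is a complete extension, and its range consists of all non-flags of $G_y$ and the raised flags.

Conversely, let $E$ be a conflict-free set whose range contains all non-flags. It contains no flag, every present fact, and exactly one literal of each pair. It contains a gate iff it contains no attacker of that gate. By induction on the gates, $E=E_{y,\alpha}$ for some $\alpha$. This proves the claim on stable extensions.

Now let $E$ be conflict-free, and choose $\alpha$ making all literals in $E$ true. If $E$ is complete, then $E\subseteq E_{y,\alpha}$ by (G2), so $E^\oplus\subseteq E_{y,\alpha}^\oplus$. If no gate attacks a flag, the same inclusion of ranges holds without assuming completeness. Indeed, each flag in $E^\oplus$ is then attacked by a fact or literal of $E$, and these belong to $E_{y,\alpha}$.

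In both cases, the maximal ranges are therefore those of the sets $E_{y,\alpha}$ with $\alpha$ optimal. By the second paragraph, no other conflict-free sets have these ranges.
\end{proof}

\noindent[\textbf{Lemma \ref{lem:oracle}}]
\begin{proof}
We build a flagged framework. Guess $x$, and add for each of its literals a flag attacked by that literal alone.

For each $i$ and each $\ell\in\{0,\dots,n\}$, guess private vectors $y'$, $z'$ and $t$. Take the usual CNF encoding of the circuit
$$\wt(y')=\ell\ \land\ \chi_i(y',x,z'),$$
with $t$ holding the values of its gates, and add the clauses $\neg y'_j\lor u_j$ for $j=1,\dots,n$. Call the resulting set of clauses $\Gamma_{i,\ell}$. Represent each clause by a flag, attacked by the literals and facts occurring in it. This is possible because facts occur only positively.

Finally, add gates that compute $\wt(y)$ from the facts, select as $z_i$ the vector $z'$ of $\Gamma_{i,\wt(y)}$, and compute $h(y,x,z)$ on the output arguments. No gate attacks a flag. By Lemma~\ref{lem:flag}, the extensions under both semantics are the sets $E_{y,\alpha}$ with $\alpha$ optimal.

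Let $\alpha$ be optimal, let $x$ be its value of the shared guess, and suppose that $\chi_i(y,x,\cdot)$ is satisfiable. Then the private variables of $\Gamma_{i,\wt(y)}$ can be set to satisfy all its clauses, taking $y'=y$. Changing them affects no other flag. By optimality, $\alpha$ already satisfies all these clauses. They imply $y'\leq y$ and $\wt(y')=\wt(y)$, hence $y'=y$ and $\chi_i(y,x,z_i)=1$. So $z$ is honest, which proves (i).

For (ii), start from any assignment with the given $x$, and pass to an optimal one that raises at least the same flags. The flags of the literals of $x$ ensure that $x$ is unchanged.
\end{proof}

\noindent[\textbf{Theorem \ref{thm:main}}]
\begin{proof}
A farg-IAF is a generator, so (a) implies (b).

\medskip\noindent\textbf{(b) implies (c).}
The claims on totality and single-valuedness follow from the corresponding properties of the semantics.

\emph{Stable, complete and grounded.} Stable and complete extensions can be recognised in polynomial time. The grounded extension can be computed in polynomial time, and its projection is the least projection of a complete extension.

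\emph{Preferred, semi-stable and stage.} Recognising an extension is in $\mathsf{coNP}$, so $S\in\Sig2$. For $pr$, we have $d\in\down S(y)$ iff some admissible set of $F_y$ contains the outputs in $d$. Thus $\down S\in\NP$.

We construct a selector for all three semantics. Call a set \emph{feasible} if it is admissible in $F_y$ (for $pr$ and $se$) or conflict-free in $F_y$ (for $stg$). Its \emph{score} is $|E|$ for $pr$, and $|E^\oplus|$ otherwise. A feasible set of maximum score is an extension. Let $\chi_k(y,E)$ say that $E$ is feasible with score at least $k$, and take the circuits $\chi_k^j$ of Lemma~\ref{lem:iso}. For all $k$, $j$ and arguments $a$, ask in parallel whether $\chi_k^j(y,\cdot)$ has a solution containing $a$. The positive answers for a pair $(k,j)$ form a candidate set. If $k$ is the maximum score, then some $\chi_k^j(y,\cdot)$ has a unique solution, and this solution is a candidate. So the first feasible candidate of greatest score is an extension. Its projection gives a selector in $\FPar$.

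\emph{Ideal.} The ideal extension can be computed in polynomial time with parallel $\mathsf{NP}$ queries \cite{dunne}.

\emph{Eager.} The greatest admissible subset of a conflict-free set can be computed in polynomial time by repeatedly deleting undefended members. If there are $N$ arguments, the intersection of all semi-stable extensions equals the intersection of at most $N+1$ of them. Hence $a$ is outside the eager extension iff there is a nonempty list of at most $N+1$ semi-stable extensions such that $a$ is outside the greatest admissible subset of their intersection. This is a $\Sigma^p_2$ condition, so $\down S\in\Pii2$.

\medskip\noindent\textbf{(c) implies (a).}
Fix $n$, and let the facts $u_1,\dots,u_n$ carry $y$. All frameworks below have polynomial size.

\emph{Grounded.} Copy a circuit for the selector, and apply (G1).

\emph{Stable.} Let $e\in S(y)$ iff $\exists w\,V(y,e,w)$. Guess $e$ and $w$, and compute $V$ with gates. Add a single flag, attacked by the output gate of $V$, and take the positive literals of $e$ as outputs. Lemma~\ref{lem:flag} gives the claim.

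\emph{Complete.} Let $V$ be as above, and let $s(y)$ be the least element of $S(y)$. Guess $x=(e,w)$ and compute
$$g=V(y,e,w)\land\bigwedge_i(x_i\lor\bar x_i),\qquad o_j=s(y)_j\lor(g\land e_j).$$
In a complete labelling, each pair of literals is independently true, false or undecided. By (G1) and (G3), $g$ is $\lin$ iff all pairs are decided and $V(y,e,w)=1$. In that case the output is $s(y)\lor e=e\in S(y)$, and every element of $S(y)$ arises in this way. Otherwise the output is $s(y)$.

\emph{Preferred.} Let
$$e\in S(y)\iff\exists w\forall z\,\psi(y,e,w,z),\qquad d\in\down S(y)\iff\exists c\,V(y,d,c).$$
Use test blocks $B_0,\dots,B_m$, writing $\ok_i$ for the gate $\ok$ of $B_i$:
\begin{center}
\begin{tabular}{lll}
Block & Guess & Test\\
\midrule
$B_0$ & $d^0,c^0,w$ & $V(y,d^0,c^0)$\\
$B_1$ & $d^1,c^1,z$ & $\ok_0\land V(y,d^1,c^1)\land(d^1>d^0)\land\neg\psi(y,d^0,w,z)$\\
$B_i$, $i\geq2$ & $d^i,c^i$ & $\ok_{i-1}\land V(y,d^i,c^i)\land(d^i>d^{i-1})$
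\end{tabular}
\end{center}
Here $>$ is the strict componentwise order. The outputs are $o_j=\bigvee_{i=0}^m d^i_j$.

If $B_{i-1}$ is off, then $B_i$ is off, by Lemma~\ref{lem:block} and (G3). If $B_{i-1}$ is on, then all earlier arguments read by $B_i$ are decided, and its test has its Boolean meaning. So complete labellings correspond to sequences of solutions for $B_0,\dots,B_t$, possibly empty, with all later blocks off.

If $L\sqsubseteq L'$, then each block that is on in $L$ is on with the same solution in $L'$. So the sequence of $L$ is a prefix of that of $L'$. The converse follows from (G2), because the guard and literals of an off block are undecided. Hence preferred labellings correspond to sequences that cannot be extended. The empty sequence can be extended, because $S$ is total. For a nonempty sequence, (G3) shows that the output is $d^0\lor\dots\lor d^t=d^t$.

Consider a sequence that cannot be extended. Every maximal element of $\down S(y)$ belongs to $S(y)$.
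\begin{itemize}
\item If $t=m$, then $d^m$ is the all-ones string, which is maximal in $\down S(y)$.
\item If $1\leq t<m$, then $B_{t+1}$ has no solution, so $d^t$ is maximal in $\down S(y)$.
\item If $t=0$, then $B_1$ has no solution. So either $d^0$ is maximal in $\down S(y)$, or $\psi(y,d^0,w,z)$ holds for all $z$.
\end{itemize}
In every case $d^t\in S(y)$. Conversely, let $e\in S(y)$. Choose $w$ with $\forall z\,\psi(y,e,w,z)$ and $c$ with $V(y,e,c)$. The sequence consisting of $(e,c,w)$ alone cannot be extended, and its output is $e$.

\emph{Semi-stable and stage.} Let $\psi$ be as in the preferred case, and let the selector $s$ have the form \eqref{eq:par}. Apply Lemma~\ref{lem:oracle} with $x=(e,w)$, the circuits $\chi_1,\dots,\chi_k$ of \eqref{eq:par}, and $\chi_0(y,x,z_0)=\neg\psi(y,e,w,z_0)$. Put
$$h(y,x,z)=\begin{cases}e&\text{if }\chi_0(y,x,z_0)=0,\\ h_0\big(y,\chi_1(y,z_1),\dots,\chi_k(y,z_k)\big)&\text{otherwise.}\end{cases}$$
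For honest $z$, this value is $e$ if $\forall z_0\,\psi(y,e,w,z_0)$, and it is $s(y)$ otherwise. Part (i) of the lemma shows that all outputs lie in $S(y)$. Part (ii) shows that every element of $S(y)$ occurs.

\emph{Ideal.} Let $s$ have the form \eqref{eq:par}. Consider a framework consisting of facts, test blocks that read only facts and their own guesses, and then further gates. By Lemma~\ref{lem:block} and (G2), its complete labellings are obtained by choosing for each block either off or a solution, and they are ordered blockwise. The preferred labellings are those in which every block with a solution is on. In the greatest complete labelling below all of them, a block is on iff it has exactly one solution. So the gate $\ok$ of a block is in the ideal extension iff its test has exactly one solution.

For each query $Q_i$, add a block with guess $(b,z)$ and test
$$(b=0\land z=0\cdots0)\lor(b=1\land\chi_i(y,z)).$$
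Its gate $\ok$, which we call $N_i$, is in the ideal extension iff $Q_i(y)$ is false. Also add a block for each test $\chi_i^j(y,z)$ given by Lemma~\ref{lem:iso}, and let $P_i$ be the disjunction of their gates $\ok$. Since the ideal extension is complete, (G3) shows that it contains $P_i$ iff $Q_i(y)$ is true.

By De Morgan's laws, $h_0$ can be written, with a linear increase in size, as a circuit of conjunctions and disjunctions over $y_j$, $\neg y_j$, $Q_i$ and $\neg Q_i$. Append this circuit, with inputs $u_j$, $\neg u_j$, $P_i$ and $N_i$. By (G3), the output of the ideal extension is $s(y)$.

\emph{Eager.} Let $s$ be the selector. Applying $\down S\in\Pii2$ to unit vectors gives circuits with $s(y)_j=1$ iff $\forall w\exists z\,\psi_j(y,w,z)$. For each $j$, guess private $b_j$, $w^j$ and $z^j$. Add a flag for each literal of $w^j$, and one more flag attacked by a gate computing $b_j\land\psi_j(y,w^j,z^j)$. Let $o_j$ be the literal $b_j$.

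Different indices $j$ share no guesses or flags, and different values of $w^j$ raise incomparable sets of flags. So an assignment is optimal iff, for each $j$, the last flag is raised or $\psi_j(y,w^j,\cdot)$ is unsatisfiable. By Lemma~\ref{lem:flag}, $b_j$ is in all semi-stable extensions iff $s(y)_j=1$. The set $\{b_j\}$ is admissible. Hence $b_j$ is in the eager extension iff it is in all semi-stable extensions, and the output is $s(y)$.
\end{proof}

\noindent[\textbf{Theorem \ref{thm:rew}}]
\begin{proof}
(i) Use gates to compute from the facts a bit $p_a$, saying that $a$ is in $F_y$, and a bit $\rho_{ab}$, saying that $(a,b)$ is an attack of $F_y$. Add all members of $A$ as fixed arguments. Let $\neg p_a$ attack $a$. For each pair $(a,b)$, add the gates for $t_{ab}=a\land\rho_{ab}$ and let $t_{ab}$ attack $b$. This last part may contain cycles, so we check it directly.

In any complete labelling of $G_y$, the gates $p_a$ and $\rho_{ab}$ have their Boolean values. An argument of $A$ that is absent from $F_y$ is $\lout$. The gate $t_{ab}$ has the label of $a$ if $(a,b)$ is an attack of $F_y$, and it is $\lout$ otherwise. So on the arguments of $F_y$, the labelling conditions of $G_y$ are exactly those of $F_y$. Restriction is therefore a bijection between the complete labellings of the two frameworks.

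Every argument of $G_y$ outside $F_y$ either has a decided label depending only on $y$, or copies or negates the label of one argument of $F_y$. Hence the bijection preserves and reflects $\sqsubseteq$, inclusion of ranges, and the property that all arguments are decided. All seven semantics are defined from complete labellings by these notions.

(ii) Apply Lemma~\ref{lem:oracle} with $x$ ranging over subsets of $A$, and with the members of $A$ as outputs. Let $\chi_*(y,x,z_*)$ say that either $x$ is not a conflict-free set of $F_y$, or $z_*$ is one whose range strictly contains that of $x$. For $0\leq k\leq|A|$, let $\chi_k(y,x,z_k)$ say that $z_k$ is a conflict-free set of $F_y$ with $|z_k^\oplus|\geq k$. The circuit $h$ returns $x$ if $\chi_*(y,x,z_*)=0$. Otherwise it returns $z_k$ for the greatest $k$ with $\chi_k(y,x,z_k)=1$, or $\emptyset$ if there is none.

Let $z$ be honest. If $x\in stg(F_y)$, then $h$ returns $x$. If not, it returns a conflict-free set whose range has maximum cardinality, and this is a stage extension. The claim follows from the two parts of the lemma.
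\end{proof}

\noindent[\textbf{Corollary \ref{cor:rew}}]
\begin{proof}
For an rIAF or cIAF with a known completion $F^0$, let $y$ range over valuations $v$. Put $F_y=(A_v,R_v)$ if $v$ describes a completion of the rIAF, respectively satisfies the constraint of the cIAF. Put $F_y=F^0$ otherwise. This generator can be built in polynomial time, and its image is the set of completions. Apply Theorem~\ref{thm:rew}. For an rIAF, $F^0$ can be taken to contain all arguments and all possible attacks.

Naive extensions do not depend on the direction of attacks. So turning $R^\leftrightarrow$ into fixed attacks gives an $na$-rewriting of an rIAF.

For item 3, let $y=(c,v)$, where $c$ describes a configuration. Generate a completion of the underlying cIAF from $v$ as above, and add the control arguments selected by $c$ together with their attacks. Apply Theorem~\ref{thm:rew}, and declare the facts for $c$ to be control arguments.
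\end{proof}

\noindent[\textbf{Corollary \ref{cor:np}}]
\begin{proof}
Given transparent rewritings, $F\in\C_n$ iff $\pi_n(G_y)=F$ for some $y$, which is an $\NP$ condition. Conversely, let $F\in\C_n$ iff $\exists w\,V(F,w)$, and fix $F^0\in\C_n$. The generator that maps $(F,w)$ to $F$ if $V(F,w)=1$, and to $F^0$ otherwise, has image $\C_n$. Apply Theorem~\ref{thm:rew}, and use this generator as $\pi_n$.
\end{proof}

\noindent[\textbf{Proposition \ref{prop:limits}}]
\begin{proof}
1. Suppose that $G$ is an $na$-rewriting. Each of $a$ and $b$ occurs in a naive extension of some completion, so neither has a fixed self-attack. Let $H$ be the completion with all arguments and only the fixed attacks. Both $\{a\}$ and $\{b\}$ are conflict-free in $H$, so each is contained in a naive extension. Then $na(H)|_{\{a,b\}}$ is neither $\{\{a\}\}$ nor $\{\{b\}\}$, a contradiction.

2. Regard a Boolean formula $\theta$ as a formula over variables $\mathtt{aw}_a$, and add conjuncts forbidding all attacks. Run the algorithm on this cIAF within its time bound, and compute the grounded extension of any completion of the result. If $\theta$ is satisfiable, the projection of this extension is a model of $\theta$. Checking the projection therefore decides satisfiability.

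3. Let $L$ be a $\Pi^p_3$-complete language containing all strings $0^n$. Its strings of length $n$ are defined by a quantified Boolean formula of polynomial size, and hence by a DL-PA formula of polynomial size over $\mathtt{aw}_{a_1},\dots,\mathtt{aw}_{a_n}$ and auxiliary variables. Add conjuncts forbidding all attacks. The only extension of a completion is then its set of arguments.

Given a rewriting, $e\in L$ iff some completion of it has an extension with projection $e$. By the implication from (b) to (c) in Theorem~\ref{thm:main}, this condition is in $\Sig3$ for every $\sigma\in\Sem$. Thus $\Pi^p_3\subseteq\Sig3$, and the hierarchy collapses.
\end{proof}

\noindent[\textbf{Theorem \ref{thm:map}}]
\begin{proof}
The bits of a function in $\FPar$ are in both $\Sig2$ and $\Pii2$. Together with Table~\ref{tab:main}, this gives the first sentence and the inclusions of $\Beh(id)$ in $\Beh(se)$ and $\Beh(ea)$. For $\Beh(pr)\subseteq\Beh(se)$, use the selector for $pr$ constructed in the proof of Theorem~\ref{thm:main}. The other inclusions are immediate from the table.

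For the separations take $m=1$, and for a language $L$ let $S_L(y)$ be $\{1\}$ if $y\in L$ and $\{0\}$ otherwise.
\begin{itemize}
\item The constant behaviour $\emptyset$ is in $\Beh(st)$ and in none of the other classes.
\item The constant behaviour $\{0,1\}$ is in $\Beh(co)$ but not in $\Beh(ea)$.
\item $S_{\mathrm{SAT}}$ is in $\Beh(pr)$ and $\Beh(id)$. If it is in $\Beh(st)$, then $\mathsf{coNP}\subseteq\NP$.
\item $S_{\mathrm{UNSAT}}$ is in $\Beh(id)$. If it is in $\Beh(pr)$, then $\mathsf{coNP}\subseteq\NP$.
\item For $\Pi^p_2$-complete $L$, $S_L$ is in $\Beh(ea)$. If it is in $\Beh(se)$, then $\Pi^p_2\subseteq\Sig2$.
\end{itemize}
Every inclusion that does not follow from Figure~\ref{fig:map} would, by transitivity, contradict one of the first two items or yield one of the three containments. Each of these containments collapses the polynomial hierarchy.
\end{proof}

\end{document}
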